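\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathrsfs,cite,algorithm,algorithmic}
\let\proof\relax \let\endproof\relax
\usepackage{amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Py}{\mathbb{P}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\LARGE \bf The Price of Secrecy: Long-Run Communication and Control
for a Mixing Multi-Agent System under Eavesdropping}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study a team of two agents that control private Markov states and may
exchange them, at a cost, over an encrypted channel. An adversary eavesdrops
and controls a public state that governs the channel. The agents have no shared
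randomness. We assume that random controls mix the private states, that the
adversary cannot deny secrecy forever, and that it can move between any two
public states. When the agents see everything the adversary sees, we determine
the long-run min-max cost. It is the maximum, over a scalar price of secret key,
of the average cost of a dynamic program in which the message history does not
appear. This value is computable to any accuracy for rational data, and
controllers with $m$ bits of memory attain it within $O(\sqrt{\log m/m})$. An
example shows that a loss of order $1/m$ can be unavoidable. In particular,
contrary to an earlier claim, it is not enough to keep the last message. The
price formula and computability also hold when the adversary's observations and
actions are hidden from the team, provided the public state is uncontrolled.
\end{abstract}

\section{Introduction}

Agents that jointly control a stochastic system often have to pay for
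communication, and an adversary may listen to their channel and interfere with
it. Kartik, Sudhakara, Jain and Nayyar \cite{source} formulated this situation
as a zero-sum game. Two agents control private local states and decide at each
time whether to exchange them. The adversary controls a global state, which
affects the local dynamics, the costs and the channel. For a finite horizon,
\cite{source} characterizes a min-max strategy by a dynamic program. When
messages are encrypted, the state of that program is a belief on the entire
message history, so it grows with time. To remove this dependence,
\cite[Proposition 2]{source} asserts that the agents need only the last
delivered message.

The difficulty is that an encrypted message has two uses. It carries information
about the state, and a newer message supersedes this information. It is also a
secret shared by the agents, which can be used much later to correlate their
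decisions or as a one-time pad. The agents have no other shared secret. They
must therefore produce, store and spend secret key while they control the
system, and the adversary influences both the supply of key and the demand
for it.

In this paper we solve the resulting long-run problem. We make three
assumptions: random controls mix the local states, the adversary cannot forever
avoid the global states in which messages have some secrecy, and the global
states communicate. We introduce a \emph{priced game} in which the team has
unlimited secret randomness, pays $\lambda$ for each bit that leaks and receives
$\lambda$ for each secret bit that its messages create. Let $\bar V(\lambda)$ be
its long-run cost per period. Under these assumptions we prove the following.
\begin{enumerate}
\item With the nested information of \cite{source}, the long-run min-max cost is
\[
v=\max_{\lambda\ge0}\bar V(\lambda),
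\]
and $\bar V$ is given by a dynamic program with a time-invariant state space.
The $T$-period value is $Tv+O(T^{2/3}\log^{1/3}T)$. The number $v$ is computable
for rational data, and controllers with $m$ bits of memory attain it within
$O(\sqrt{\log m/m})$ (Theorem~\ref{thm:main}). Corollary~\ref{cor:multi} gives
the value when the global states do not communicate.
\item There is a system with perfect encryption in which $m$ bits of memory, or
the last $m$ messages, lose $\Omega(1/m)$ per period (Theorem~\ref{thm:lower}).
Hence \cite[Proposition 2]{source} does not hold as stated.
\item Adversaries with private information are not treated in \cite{source}. If
the global state is uncontrolled, the price formula and computability hold for
an adversary whose observations and actions are hidden from the team
(Theorem~\ref{thm:hidden}).
\end{enumerate}

\paragraph{Related Works}
The dynamic program of \cite{source} rests on the common information approach
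\cite{nmt} and its extension to team games \cite{knm}. The results of
\cite{source,knm} concern a fixed horizon. In games with hidden states, the
long-run value may fail to exist \cite{ziliotto}, and it cannot be approximated
in general even with one player \cite{madani}. Existence is known when a better
informed player controls the evolution of beliefs \cite{gov}. Existence and
approximability were recently proved under a Doeblin condition for two players
who receive the same signals \cite{clsz}. In these models each side is a single
player and can randomize freely. Teams without shared randomness are studied in
\cite{brice}, but their strategies depend only on public states, so no shared
secret can form.

The closest earlier work is that of Gossner and Tomala \cite{gt}, which builds
on \cite{gv}. They determine what a team can guarantee in a repeated game when
its members see each other's actions and the opponent receives a noisy signal of
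those actions. The idea of measuring secret correlation by the change in a
conditional entropy is theirs, and our quantity \eqref{eq:G} is a multi-period
version of their entropy variation. Valizadeh and Gohari used hashing to show
that the team need not observe the opponent's signal \cite{vg1}, and obtained
convergence rates for a related model with an exogenous source \cite{vg2}. These
models have no controlled state, and the opponent does not control the channel.
Secret key is also treated as a resource against a strategic eavesdropper in
\cite{cuff}, and is stored for later use over fading channels in \cite{khalil}.

Our proofs adapt several classical devices: the splitting of Markov chains
\cite{nummelin}, Elias's extraction of unbiased bits \cite{elias}, privacy
amplification \cite{bbcm}, and the drift-plus-penalty method \cite{neely}, which
is related to Blackwell's approachability \cite{blackwell}.

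\paragraph{Notation}
Subscripts index time, superscripts index agents, and
$X_{1:t}=(X_1,\dots,X_t)$. The set of distributions on a finite set
$\mathcal A$ is $\Delta\mathcal A$. Logarithms, entropy $H$ and mutual
information $I$ are in base two. The letter $\kappa$ denotes a positive constant
that depends only on the model and may change from line to line. It can be
computed when the model data are rational.

\section{Problem Formulation}\label{sec:model}

We use the time-invariant version of the model in \cite{source}. All sets are
finite. The system has a global state $X^0_t\in\X^0$, whose values we denote by
$s$, and local states $X_t=(X^1_t,X^2_t)\in\X=\X^1\times\X^2$. The three initial
states are independent. Each period has two phases.

In the \emph{communication phase}, agent $i$ selects $M^i_t\in\{0,1\}$ and is
called silent if $M^i_t=0$. If both agents are silent, the message is
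$Z_t=\phi$. Otherwise $Z_t=\phi$ with probability $p_e(X^0_t)$, and $Z_t=X_t$
with the remaining probability. The adversary observes $O_t=(M_t,Y_t)$, where
\[
Y_t\sim l(\cdot\mid Z_t,M_t,X^0_t).
\]
In the \emph{control phase}, the agents select $U_t=(U^1_t,U^2_t)$ and the
adversary selects $U^a_t$. The states then move independently:
\begin{align*}
X^0_{t+1}&\sim p^0(\cdot\mid X^0_t,U^a_t),\\
X^i_{t+1}&\sim p^i(\cdot\mid X^0_t,X^i_t,U^i_t),\quad i=1,2.
\end{align*}
Let $\mathcal O$ and $\mathcal Z=\X\cup\{\phi\}$ be the ranges of $O_t$ and
$Z_t$, and put $L=\log(|\mathcal O||\mathcal Z|)$.

\textbf{Information structure and decision strategies:}
The adversary's \emph{record} consists of the global states, its own actions and
the observations $O_t$ so far. Each agent sees the global states, both
communication decisions, the messages, and its own states and controls. We
consider two cases.
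\begin{itemize}
\item \emph{Nested case.} The agents also see $Y_t$ and the adversary's past
actions, as in \cite{source}.
\item \emph{Hidden case.} The agents see neither $Y_t$ nor $U^a_t$, and $p^0$
does not depend on $U^a_t$.
\end{itemize}
All players have perfect recall and randomize independently. We write $\sigma$
for a pair of behavioral strategies of the agents and $\tau$ for a strategy of
the adversary. An agent \emph{uses $m$ bits of memory} if all it carries from
one period to the next is a register with at most $2^m$ values.

\textbf{Strategy optimization problem:}
The control cost $c$ and the communication cost $\rho$ are nonnegative, and we
normalize them so that $\max c+\max\rho\le1$. Let
\begin{align*}
J_T(\sigma,\tau)=\E\sum_{t=1}^T\Big[&c(X^0_t,X_t,U_t,U^a_t)\\
&+\rho(X^0_t,X_t)\one_{\{M_t\ne(0,0)\}}\Big].
\end{align*}
The min-max value is $S^u_T=\min_\sigma\max_\tau J_T(\sigma,\tau)$.

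Let $P^i_s$ be the transition matrix of $X^i_t$ at global state $s$ under a
uniformly random control. Call $s$ \emph{secure} if $p_e(s)<1$ and there are
$x\ne x'$ in $\X$ and a symbol $y$ with
\begin{equation}\label{eq:secure}
l(y\mid x,(1,1),s)\;l(y\mid x',(1,1),s)>0.
\end{equation}

\begin{assumption}\label{as}
The following conditions hold.
\begin{enumerate}
\item \emph{Mixing:} There are $r\ge1$ and $\alpha>0$ such that all entries of
$P^i_{s_1}\cdots P^i_{s_r}$ are at least $\alpha$, for $i=1,2$ and all
$s_1,\dots,s_r$.
\item \emph{Recurring secrecy:} From every global state and under every strategy
of the adversary, a secure state is reached almost surely.
\item \emph{Reachability:} From every global state, the adversary can reach
every other global state with positive probability.
\end{enumerate}
\end{assumption}

Since $\X^0$ is finite, the second condition implies that a secure state is
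reached in fewer than $|\X^0|$ transitions with probability at least $1/\kappa$.
The third implies that the adversary can reach any given state in expected time
at most $\kappa$.

\subsection{Examples Satisfying Assumption \ref{as}}
Mixing holds if each local state can follow each other one under some control,
at every global state. Nothing is required of the remaining controls, so an
agent may be able to hold a hidden state forever. With perfect encryption $Y_t$
is constant, and if $|\X|\ge2$ then every state with $p_e(s)<1$ is secure. The
same is true of an imperfect encryption that hides each message with positive
probability. The adversary may jam or read the channel completely in some global
states, as long as it cannot stay in them forever. Communication without
encryption is excluded. There the message history is public and causes no
growth of the state in \cite{source}.

\section{Preliminary Results and the Priced Game}\label{sec:priced}

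The results of this section hold under Assumption~\ref{as}, in both the nested
and the hidden case. A \emph{step} is a control phase together with the
following communication phase. A \emph{plan} $\sigma$ of length $n$ consists of
\begin{itemize}
\item a finite-valued random variable $W$, the \emph{secret}, shown to both
agents and not to the adversary;
\item initial local states $\xi(W)\in\X$;
\item behavioral strategies for $n$ steps, in which each agent uses $W$ and what
it observes during these steps.
\end{itemize}
Fix an initial global state $s$. Let $A_j$ be the adversary's record after $j$
steps, and let $Z_{1:j}$ be the messages of these steps. Write $J(\sigma,\tau)$
for the expected cost of the $n$ steps, and define the \emph{key gain}
\begin{equation}\label{eq:G}
G(\sigma,\tau)=H(W,Z_{1:n}\mid A_n)-H(W).
\end{equation}
Thus $G=H(Z_{1:n}\mid W,A_n)-I(W;A_n)$ is the secrecy created minus the secrecy
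lost. The value of the \emph{priced game} at price $\lambda\ge0$ is
\begin{equation}\label{eq:V}
V_n(s,\lambda)=\inf_\sigma\max_\tau
\big[J(\sigma,\tau)-\lambda G(\sigma,\tau)\big],
\end{equation}
with $V_0=0$. The team in this game chooses its secret and its initial states,
which the real team cannot do.

Put $D_j=(W,Z_{1:j})$, and let $h_j$ be the random variable equal to
$H(D_j\mid A_j=a)$ on the event $A_j=a$. Then $G=\E[h_n-h_0]$. The \emph{priced
cost} of step $j$ is its cost minus $\lambda(h_j-h_{j-1})$. The first part of
the next lemma is the conditional independence property of
\cite[Lemma 1]{source}, with the secret added.

\begin{lemma}\label{lem:basic}
Fix a plan.
\begin{enumerate}
\item[(a)] At the start of any phase, the agents' histories of local states and
controls are independent given the secret, the messages and the record. The
joint law of these histories, the secret and the messages given the record does
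not depend on $\tau$.
\item[(b)] Given the record $a$ just before the communication phase of step $j$,
the mean of $h_j-h_{j-1}$ is
\[
H(O_j,Z_j\mid D_{j-1},a)-H(O_j\mid a)\in[-L,L].
\]
\item[(c)] Given $A_j$, with current global state $s$, the adversary can make
the expected priced cost of the next $n'$ steps at least
$V_{n'}(s,\lambda)-\lambda L$.
\end{enumerate}
\end{lemma}

The next lemma lets the agents start any plan, with exactly the right law,
whatever has happened before. They use silence to accept, because silence gives
the adversary no message to intercept.

\begin{lemma}[Entry]\label{lem:entry}
For each $s$, let $\sigma_s$ be a plan whose secret has law $\nu_s$. Between any
two steps the agents can start an $r$-step \emph{attempt} with the following
property. Suppose that at its last communication phase, at global state $s$,
they share a variable $\hat W$ whose law given all previous play is a known
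$\hat\nu_s\ge\nu_s/2$. Say that the attempt \emph{succeeds} if both are silent
in that phase. Given the play before the attempt and the record up to that
phase, success has probability $\alpha^2/2$. Given also success and the
adversary's observation, $\hat W$ has law $\nu_s$ and the local states equal
$\xi(\hat W)$.
\end{lemma}

\begin{lemma}\label{lem:harvest}
There is $\eta>0$ such that, for every $n$, some plan $\sigma^0$ with a constant
secret satisfies $G(\sigma^0,\tau)\ge\eta n-\kappa$ for all $s$ and $\tau$.
\end{lemma}

\begin{lemma}\label{lem:support}
Let $\mathcal A_n$ be the set of records of $n$ steps. The infimum in
\eqref{eq:V} is attained by a plan whose secret takes at most
$3|\mathcal A_n|+1$ values.
\end{lemma}

These four lemmas are proved in Appendix~\ref{app:lemmas}. They lead to a
long-run value for the priced game.

\begin{proposition}\label{prop:limit}
There is an $L$-Lipschitz function $\bar V$ such that, for all $n$, $s$ and
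$\lambda\ge0$,
\begin{equation}\label{eq:limit}
|V_n(s,\lambda)-n\bar V(\lambda)|\le\kappa(1+\lambda).
\end{equation}
It attains its maximum in $[0,\bar\lambda]$, where $\bar\lambda=1/\eta$, and
this maximum is nonnegative.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:limit}.
\end{proof}

\section{Dynamic Program Characterization of the Long-Run Min-max Value}

\subsection{The Dynamic Program}\label{sec:dp}

Consider the nested case. The \emph{team belief} is a pair
$B=(B^1,B^2)\in\Delta\X^1\times\Delta\X^2$. A \emph{prescription}
$\Gamma=(\Gamma^1,\Gamma^2)$ maps each agent's local state to a distribution of
its next decision. The state of the dynamic program is $(s,\pi)$, where $\pi$ is
a finitely supported law of $B$. It represents the adversary's belief on the
team belief.

A \emph{randomized prescription} at $\pi$ is a finitely supported law $\mu$ of
$(B,\Gamma)$ with $B\sim\pi$. Under $\mu$, the local states are drawn
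independently from $B^1$ and $B^2$, the decisions are drawn from $\Gamma$, and
the phase proceeds as in Section~\ref{sec:model}. After a control phase, the new
team belief is
\[
\tilde B^i(x')=\sum_{x,u}B^i(x)\Gamma^i(u\mid x)p^i(x'\mid s,x,u),
\]
and $\pi^\mu$ denotes its law. After a communication phase, $\tilde B$ is the
pair of point masses at $Z$ if $Z\ne\phi$. Otherwise $\tilde B^i(x)$ is
proportional to $B^i(x)\Gamma^i(M^i\mid x)$. Its law given $O=o$ is
$\pi^{\mu,o}$.

Fix $\lambda$, let $F_0=0$, and define
\begin{align}
F_n(s,\pi)&=\inf_\mu\max_{u^a}\Big\{\E_\mu\,c(s,X,U,u^a)\notag\\
&\qquad+\sum_{s'}p^0(s'\mid s,u^a)F^+_n(s',\pi^\mu)\Big\},\label{eq:dp1}\\
F^+_n(s,\pi)&=\inf_\mu\Big\{\E_\mu\big[\rho(s,X)\one_{\{M\ne(0,0)\}}\big]
\notag\\
&\qquad+\lambda\big[I_\mu(B,\Gamma;O)-H_\mu(Z\mid B,\Gamma,O)\big]\notag\\
&\qquad+\E_\mu\,F_{n-1}(s,\pi^{\mu,O})\Big\}.\label{eq:dp2}
\end{align}
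The message history does not appear in this recursion. Its role as a key is
accounted for by the middle line of \eqref{eq:dp2}.

\begin{proposition}\label{prop:dp}
In the nested case, $V_n(s,\lambda)=\inf_\pi F_n(s,\pi)$, where $\pi$ ranges
over the laws supported on pairs of point masses.
\end{proposition}
\begin{proof}
See Appendix~\ref{app:dp}.
\end{proof}

\subsection{The Min-max Value and Finite-Memory Strategies}

We now return to the original game, in which there is no secret $W$ and no price.

\begin{theorem}\label{thm:main}
In the nested case under Assumption~\ref{as}, let
$v=\max_{\lambda\ge0}\bar V(\lambda)$.
\begin{enumerate}
\item[(i)] For every $T\ge2$,
\[
Tv-\kappa\le S^u_T\le Tv+\kappa T^{2/3}(\log T)^{1/3}.
\]
\item[(ii)] For every $m\ge2$ there is a strategy $\sigma$ in which each agent
uses $m$ bits of memory and, for all $T$ and $\tau$,
\[
J_T(\sigma,\tau)\le Tv+\kappa T\sqrt{\tfrac{\log m}{m}}+\kappa m.
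\]
\item[(iii)] For every $d\ge2$ there is a strategy $\sigma$ in which each agent
uses only the time and its observations and actions of the last $d$ periods and,
for all $T$ and $\tau$,
\[
J_T(\sigma,\tau)\le Tv+\kappa(T+d)\big(\tfrac{\log d}{d}\big)^{1/3}.
\]
\item[(iv)] For rational model data, $v$ can be computed to any prescribed
accuracy.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

The strategy behind the theorem is Algorithm~\ref{alg}. The agents keep a common
key of at most $K$ bits. When its length is $k$, they play optimally for the
price
\begin{equation}\label{eq:price}
\lambda(k)=\bar\lambda\min\{1,\,2(1-k/K)^+\}.
\end{equation}
The adversary may drain the key or let it grow, but at every price the priced
cost per step is at most about $v$. Since $-\lambda(k)$ is the derivative of a
bounded function of $k$, the fictitious payments nearly cancel over time.

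\begin{algorithm}[tb]
\caption{Strategy with key capacity $K$ and plan length $n$}
\label{alg}
\begin{algorithmic}
\STATE Let $b=\lceil\log(3|\mathcal A_n|+1)\rceil+1$. Start with an empty key
and a silent communication phase. Repeat this \emph{round}:
\STATE \textbf{1. Withdraw.} If the key length $k$ is at least $b$, remove $b$
bits $Q$ from the key, and take for $\sigma_s$ the plan of
Lemma~\ref{lem:support} at price $\lambda(k)$. Otherwise let $Q$ be empty and
take $\sigma_s=\sigma^0$.
\STATE \textbf{2. Enter.} Make one attempt, with $\hat W$ computed from $Q$.
\STATE \textbf{3. Play.} If it succeeds at global state $s$, play $\sigma_s$.
\STATE \textbf{4. Announce.} Using fixed controls, agent $i$ spells out through
$M^i$ the local states it had at the start of the round and at the end of
stage~3.
\STATE \textbf{5. Deposit.} Extract unbiased bits from $Q$ and the messages of
stage~3 (Lemma~\ref{lem:extract} in Appendix~\ref{app:main}). Append them to the
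key and keep at most $K$ bits.
\end{algorithmic}
\end{algorithm}

The same curve $\bar V$ determines whether the game has a value in the long run.
Let $S^l_T=\max_\tau\min_\sigma J_T(\sigma,\tau)$.

\begin{corollary}\label{cor:gap}
Under the hypotheses of Theorem~\ref{thm:main}, $|S^l_T-T\bar V(0)|\le\kappa$.
Hence $S^u_T-S^l_T=o(T)$ if and only if $\lambda=0$ maximizes $\bar V$.
\end{corollary}

An \emph{end component} of the global state process is a set of state-action
pairs that is closed under $p^0$ and strongly connected \cite{bk}. The game
restricted to an end component $\mathcal E$ satisfies the reachability
condition. Under the other two conditions, Theorem~\ref{thm:main} therefore
gives its long-run value $v_{\mathcal E}$.

\begin{corollary}\label{cor:multi}
In the nested case, assume only mixing and recurring secrecy. Consider the
Markov decision process with transitions $p^0$ whose reward is $v_{\mathcal E}$
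on the pairs of each maximal end component $\mathcal E$, and zero on all other
pairs. Then Theorem~\ref{thm:main}(i) holds with $v$ equal to its optimal
average reward from the initial law of $X^0_1$.
\end{corollary}

Both corollaries are proved in Appendix~\ref{app:main}.

\begin{remark}
Recurring secrecy cannot simply be dropped. Take singleton state spaces,
$p_e=0$, $\rho=0$ and binary controls, with cost $0$ if $U^1=U^2\ne U^a$ and
cost $1$ otherwise. Given the record, the real agents act independently, so
$S^u_T=3T/4$. A silent plan with one secret bit has cost $1/2$ per step and
$G=0$.
\end{remark}

\subsection{Memory under Perfect Encryption}

The loss in Theorem~\ref{thm:main}(ii) decays only polynomially in the memory.
This cannot be avoided.

\begin{theorem}\label{thm:lower}
There is a nested instance with perfect encryption that satisfies
Assumption~\ref{as} and has the following property. Suppose that agent~2 uses
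only the adversary's record and $m$ further bits of memory, while agent~1 is
unrestricted. Then, for every $T$,
\[
\max_\tau J_T(\sigma,\tau)\ge Tv+\frac{T}{\kappa(m+1)}.
\]
This applies in particular to strategies that depend only on the current local
state, the record and the last $m$ delivered messages.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:lower}.
\end{proof}

By Theorem~\ref{thm:main}(i) and the case $m=1$, no strategy of the form in
\cite[Proposition 2]{source} is min-max in this instance when $T$ is large. The
proof of that proposition lets a coordinator act on its belief and the record
alone, by appeal to a result for two-player games. That reduction requires the
coordinator to randomize secretly, which the agents cannot do once they have
discarded their old messages. The general dynamic program in
\cite[Theorem 1]{source} is not affected.

\subsection{An Adversary with Private Information}

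In the hidden case neither side is better informed. The agents do not know what
was overheard, so they do not know the adversary's belief, and the recursion of
Section~\ref{sec:dp} is not available. The price formula still holds.

\begin{theorem}\label{thm:hidden}
In the hidden case (in which the global state is uncontrolled), under
Assumption~\ref{as}, define $\bar V$ by \eqref{eq:V} and \eqref{eq:limit} with
plans that do not use $Y$ or $U^a$. Let $v=\max_{\lambda\ge0}\bar V(\lambda)$.
Then, for every $T\ge2$,
\[
Tv-\kappa\le S^u_T\le Tv+\kappa T^{4/5}\sqrt{\log T}.
\]
For rational model data, $v$ can be computed to any prescribed accuracy.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:hidden}.
\end{proof}

\section{Conclusions}

Under Assumption~\ref{as} and nested information, the long-run value of the
encrypted history is captured by one number, the price of a secret bit. This
gives a formula for the min-max cost, a way to compute it, and near-optimal
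controllers whose memory does not depend on the horizon. The formula extends to
a hidden eavesdropper when the global state is uncontrolled. Three questions
remain open. The worst-case loss from $m$ bits of memory lies between orders
$1/m$ and $\sqrt{\log m/m}$, and we have not determined its exponent. Our
procedure for computing $v$ is an exhaustive search, and we make no claim of
efficiency. Finally, we have not treated an adversary that steers the global
state using observations hidden from the team.

\appendices

\section{Proofs of Lemmas \ref{lem:basic}--\ref{lem:support}}\label{app:lemmas}

\begin{proof}[Proof of Lemma \ref{lem:basic}]
(a) The probability of a history is a product of four factors. The first
collects the adversary's action probabilities and depends only on the record.
The second collects the law of $W$, the global transitions, the erasure
probabilities and $l$. It depends only on the secret, the messages and the
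record. For $i=1,2$, one further factor collects agent $i$'s transition and
decision probabilities, and the indicators that its states agree with $\xi(W)$
and with the delivered messages. This factor does not involve the other agent's
states or controls. Conditional independence follows, and the first factor
cancels on conditioning on the record.

(b) The adversary's action and the next global state do not change its posterior
on $D_{j-1}$, so $h_{j-1}=H(D_{j-1}\mid a)$. By the chain rule,
\begin{align*}
H(D_{j-1},Z_j\mid O_j,a)={}&H(D_{j-1}\mid a)-H(O_j\mid a)\\
&+H(O_j,Z_j\mid D_{j-1},a).
\end{align*}

(c) Condition on $A_j=a$ and let $W'=(D_j,X)$, where $X$ is the current pair of
local states. By (a), the agents' earlier private histories are independent
given $W'$. They affect the future only through the agents' decisions, so they
act as private randomization. By Kuhn's theorem, the next $n'$ steps are those
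of a plan $\sigma'$ with secret $W'$. Since
$H(W'\mid a)\le h_j+\log|\X|\le h_j+L$, we have
\[
G(\sigma',\tau')\ge\E[h_{j+n'}-h_j\mid a]-L
\]
for every continuation $\tau'$. Take a best reply to $\sigma'$ in \eqref{eq:V}.
One exists because, by (a), $J-\lambda G$ is the expectation of a fixed function
of the record.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:entry}]
The agents use uniformly random controls for $r$ steps and are silent in the
first $r-1$ communication phases. Until the last phase, the new entries of the
record do not depend on the local transitions. Under the stated conditioning,
the local states in the last phase are therefore independent of each other and
of $\hat W$. Their laws satisfy $\beta^i\ge\alpha$. Agent $i$ knows $\beta^i$,
which is determined by its state at the start of the attempt and the global
states.

Agent $i$ is silent if and only if $X^i=\xi^i(\hat W)$ and a private coin shows
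heads. The probabilities of heads for agents 1 and 2 are
\[
\frac{\alpha}{\beta^1(X^1)}\cdot\frac{\nu_s(\hat W)}{2\hat\nu_s(\hat W)}
\quad\text{and}\quad\frac{\alpha}{\beta^2(X^2)}.
\]
Then $\Py(\hat W=w,\text{ success})=\alpha^2\nu_s(w)/2$. On success $Z=\phi$, so
$Y$ is independent noise.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:harvest}]
Start from fixed local states and use uniformly random controls. Call a step a
\emph{sending step} if the global state in its communication phase is secure and
at least $r$ transitions have occurred since the previous sending step, or since
the start. Set $M=(1,1)$ in sending steps and $M=(0,0)$ otherwise. Any
$r+|\X^0|$ consecutive steps contain a sending step with probability at least
$1/\kappa$. So the expected number of sending steps is at least $n/\kappa-1$.

For each secure $s$, fix $x,x',y$ as in \eqref{eq:secure}. Given that $j$ is a
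sending step at $s$, the probability of $Y_j=y$ is at least
$\alpha^2(1-p_e(s))\,l(y\mid x,(1,1),s)$. On that event, condition on $A_n$ and
on the local states and messages of all other sending steps. The transition
probabilities of the pair of local states from the previous sending step, and to
the next one if there is one, lie in $[\alpha^2,1]$. By Bayes' rule, each
$z\in\{x,x'\}$ has conditional probability at least
\[
\alpha^4(1-p_e(s))\,l(z)
\]
of being the message $Z_j$, where $l(z)=l(y\mid z,(1,1),s)>0$. Hence
\[
H(Z_j\mid Z_{1:j-1},A_n)\ge\Py(j\text{ is a sending step})/\kappa.
\]
Summing over $j$ bounds $G=H(Z_{1:n}\mid A_n)$ as required.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:support}]
Write the probability of $W=w$, $Z_{1:n}=z$ and $A_n=a$ as
$\nu(w)q_w(a,z)\tau(a)$, where $\tau(a)$ is the product of the adversary's action
probabilities. Put
\begin{align*}
q_w(a)&=\textstyle\sum_zq_w(a,z),\qquad q(a)=\sum_w\nu(w)q_w(a),\\
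e_w(a)&=-\textstyle\sum_zq_w(a,z)\log q_w(a,z).
\end{align*}
Let $j_w(a)$ be $q_w(a)$ times the expected cost given $(w,a)$. None of these
depends on $\tau$, and
\begin{align*}
J&=\textstyle\sum_a\tau(a)\sum_w\nu(w)j_w(a),\\
G&=\textstyle\sum_a\tau(a)\big[\sum_w\nu(w)e_w(a)+q(a)\log q(a)\big].
\end{align*}
So a plan matters only through the $\nu$-average of the vector
$(q_w,e_w,j_w)\in\mathbb R^{3|\mathcal A_n|}$. By Carath\'eodory's theorem,
$3|\mathcal A_n|+1$ values of $w$ suffice. Such plans form a compact set, on
which $\max_\tau(J-\lambda G)$ is continuous.
\end{proof}

\section{Proof of Proposition \ref{prop:limit}}\label{app:limit}

Fix $\lambda$ and put $\gamma=1+\lambda L$. By Lemma~\ref{lem:basic}(b), the
conditional mean of the priced cost of any step lies in $[-\gamma,\gamma]$.
Extending or truncating plans gives
\begin{equation}\label{eq:lip}
|V_{n+1}(s,\lambda)-V_n(s,\lambda)|\le\gamma.
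\end{equation}
Let $\overline u_n$ and $\underline u_n$ be the maximum and minimum of
$V_n(s,\lambda)$ over $s$. We prove three inequalities.

First, the adversary can best respond for $n$ steps and then use
Lemma~\ref{lem:basic}(c). Hence
\begin{equation}\label{eq:super}
\underline u_{n+n'}\ge\underline u_n+\underline u_{n'}-\gamma.
\end{equation}

Second, the adversary can steer the global state to a state $s^*$ attaining
$\overline u_n$. Let $\theta$ be the number of steps this takes, capped at $n$,
so that $\E\theta\le\kappa$. By Lemma~\ref{lem:basic}(c), it obtains at least
$\E[-\gamma\theta+V_{n-\theta}(s^*,\lambda)]-\gamma$. With \eqref{eq:lip}, this
gives
\begin{equation}\label{eq:span}
\underline u_n\ge\overline u_n-\kappa\gamma.
\end{equation}

Third, the team can play an optimal plan for $n$ steps and then make attempts
until one succeeds, each time aiming at an optimal plan for the remaining steps.
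The secret of this combined plan contains an independent component for each
attempt and each global state. The number $\theta$ of steps spent on attempts,
capped at $n'$, has mean at most $2r/\alpha^2$. By Lemma~\ref{lem:entry}, given
the record at a success, the component in use has the required law and is
independent of the rest of $D$. Later play does not involve the rest of $D$.
Hence the later expected increase of $h$ is exactly the key gain of the new
plan. With \eqref{eq:lip}, we obtain
\begin{equation}\label{eq:sub}
\overline u_{n+n'}\le\overline u_n+\E[\gamma\theta+\overline u_{n'-\theta}]
\le\overline u_n+\overline u_{n'}+\kappa\gamma.
\end{equation}

By \eqref{eq:super}--\eqref{eq:sub} and Fekete's lemma, $\overline u_n/n$ and
$\underline u_n/n$ have a common limit $\bar V(\lambda)$, and
\[
\underline u_n-\gamma\le n\bar V(\lambda)\le\overline u_n+\kappa\gamma.
\]
Together with \eqref{eq:span}, this proves \eqref{eq:limit}. Since $|G|\le nL$,
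the function $\bar V$ is $L$-Lipschitz. Finally, $\bar V(0)\ge0$, while
Lemma~\ref{lem:harvest} gives $\bar V(\lambda)\le1-\eta\lambda\le0$ for
$\lambda\ge\bar\lambda$. \qed

\section{Proof of Proposition \ref{prop:dp}}\label{app:dp}

Fix a plan. At the start of any phase, let $A$ be the record and let $D$ be the
secret together with the messages. Let $B^i$ be the law of $X^i$ given $(D,A)$,
and let $\Gamma^i(\cdot\mid x)$ be the law of agent $i$'s next decision given
$(D,A)$ and $X^i=x$. By Lemma~\ref{lem:basic}(a), given $(D,A)$ the two
state-decision pairs are independent, with laws determined by $(B^i,\Gamma^i)$.
So the next team belief is $\tilde B$.

Let $\pi$ and $\mu$ be the laws of $B$ and $(B,\Gamma)$ given $A$. They do not
depend on $\tau$, and $\pi$ moves to $\pi^\mu$ or $\pi^{\mu,O}$. By
Lemma~\ref{lem:basic}(b), the mean decrease of $h$ in a communication phase is
\[
H_\mu(O)-H_\mu(O,Z\mid B,\Gamma),
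\]
which equals the bracket multiplying $\lambda$ in \eqref{eq:dp2}. Thus the
priced costs agree with the stage terms of \eqref{eq:dp1}--\eqref{eq:dp2}. By
backward induction, an adversary that always selects a maximizing $u^a$ for the
current $\mu$ obtains at least $F_n(s,\pi)$, where $\pi$ is the initial law.

Conversely, fix an initial $\pi$ and $\varepsilon>0$. Moving forward, choose an
$\varepsilon$-optimal $\mu$ at each of the finitely many records. Let $W$
consist of the initial local states and of one independent draw of $\Gamma$ from
$\mu(\cdot\mid B)$ for each record and each value of $B$ in the support. The
agents compute $B$ recursively and apply the corresponding draw. The draws
attached to a record are not used before that record occurs, so the law of
$(B,\Gamma)$ given the record is the chosen $\mu$. This plan has priced cost at
most $F_n(s,\pi)+2n\varepsilon$ against every $\tau$. \qed

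\section{Proofs of Theorem \ref{thm:main} and Its Corollaries}\label{app:main}

Append a silent communication phase after period $T$. The game then consists of
one communication phase and $T$ steps.

\subsection{The lower bound}\label{app:conv}
Fix any team strategy and condition on $(X^0_1,O_1)$. The $T$ steps form a plan
with secret $W=(X_1,Z_1)$. By \eqref{eq:G}, $G\ge-H(W)\ge-2L$ for every $\tau$.
Let $\lambda\le\bar\lambda$ maximize $\bar V$. A best reply in the priced game
gives
\[
J\ge V_T(X^0_1,\lambda)+\lambda G\ge Tv-\kappa.
\]
This argument also applies in the hidden case.

\subsection{Exact extraction}
\begin{lemma}\label{lem:extract}
Let $R$ have a known law $q$ on at most $2^N$ points, where $N\ge2$. There are a
coin whose bias depends on $R$, and a label $\Theta$ and a binary string, both
functions of $R$ and the coin, with the following properties. The length
$\ell\le N$ of the string is a function of $\Theta$. Given $\Theta$, the string
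is uniform. Moreover, $\E\ell\ge H(R)-\kappa\log N$.
\end{lemma}
\begin{proof}
Set $q'(x)=0$ if $q(x)<2^{-N}/N$. Otherwise let $q'(x)$ be $q(x)$ rounded down
to a power of $1-1/N$. The coin shows heads with probability $q'(R)/q(R)$, so
tails has probability at most $2/N$. There are $O(N^2)$ positive values of $q'$.
Split each corresponding level set into at most $N+1$ groups whose sizes are
powers of two.

On heads, let $\Theta$ be the group of $R$ and output the index of $R$ in it.
This index is uniform given $\Theta$. On tails, use a special label and output
nothing. Then
\[
H(R)\le H(\Theta)+H(R\mid\Theta)\le\kappa\log N+\E\ell+2.\qedhere
\]
\end{proof}

\subsection{The upper bound}
Run Algorithm~\ref{alg} with $n=\lceil\sqrt{K\log K}\rceil$. Since
$b\le\kappa n$, we have $K\ge2b$ for all large $K$, which we assume.

When $Q$ has $b$ bits, compute $\hat W$ as follows. Assign
$\lceil2^{b-1}\nu_s(w)\rceil$ strings to each $w$, and assign the remaining
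strings arbitrarily. This is possible because the secret has at most $2^{b-1}$
values. If $Q$ is uniform, then $\hat\nu_s\ge\nu_s/2$.

Every plan used at key length $k$ satisfies, for all $\tau$,
\begin{equation}\label{eq:plan}
J-\lambda(k)G\le nv+\kappa.
\end{equation}
For $k\ge b$, this follows from \eqref{eq:limit}. For $k<b$ we have
$\lambda(k)=\bar\lambda$, and Lemma~\ref{lem:harvest} bounds the left side by
$n-\bar\lambda(\eta n-\kappa)\le\kappa$.

In stage~5, $R$ consists of $Q$ and the messages of stage~3. The law $q$ is that
of $R$, for uniform $Q$, given $k$, the announced local states and the record of
stages 2 and 3. By the factorization in the proof of Lemma~\ref{lem:basic}(a),
it does not depend on $\tau$, so both agents know it. Agent~1 tosses the coin of
Lemma~\ref{lem:extract} and announces it through $M^1$, again under fixed
controls. We may take $N\le\kappa n$. Stages 2, 4 and 5 take at most $\kappa$
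steps in total.

\emph{The key stays exactly uniform.} At the start of a round, let $\F$ be the
adversary's record enlarged by all earlier labels $\Theta$ and by the local
states at the start of every round so far, including this one. We allow the
adversary to use $\F$, which can only help it. We claim that $\F$ determines $k$
and that, given $\F$, the key is uniform on $\{0,1\}^k$.

This holds for the empty key. Suppose that it holds at the start of a round.
Then $q$ is the true law of $R$ given $\F$, the record of stages 2 and 3, and the
local states at the end of stage~3. In stages 4 and 5, the new observations and
local states are generated from these data, the coin and independent noise. They
give no further information about $R$. The label determines the coin, so the
extracted string is uniform given the next $\F$. The part of the key that was
not withdrawn is independent of the whole round. This proves the claim.

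\emph{Change in key length.} Condition on $\F$. Let $A'$ and $A''$ be the records
of stages 2 and 3, and let $\chi$ be the indicator of success. Only the last
observation in $A'$ depends on $Q$, so $H(Q\mid A')\ge|Q|-L$, where $|Q|$ is the
number of bits withdrawn. Given a successful $A'=a'$, Lemma~\ref{lem:entry} shows
that stage~3 is exactly a play of the chosen plan. It depends on $Q$ only
through $W=\hat W$. Hence, with $Z$ denoting its messages,
\begin{align*}
H(R\mid a',A'')&=H(Q\mid W,a')+H(W,Z\mid a',A'')\\
&=H(Q\mid a')+G.
\end{align*}
Here $G$, and $J$ below, are evaluated against the adversary's continuation
strategy. Conditioning on the local states at the end of stage~3 removes at most
$L$ more bits. Thus
\begin{equation}\label{eq:entropy}
\E[H(q)\mid\F]\ge|Q|+\E[\chi G\mid\F]-2L.
\end{equation}
Let $k'$ be the new key length before truncation. By Lemma~\ref{lem:extract},
$|k'-k|\le\kappa n$ and
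\begin{equation}\label{eq:key}
\E[k'-k\mid\F]\ge\E[\chi G\mid\F]-\kappa\log n.
\end{equation}

\emph{Drift.} Let $\varphi(k)=\int_k^\infty\lambda(x)\,dx$, with $\lambda(\cdot)$
as in \eqref{eq:price}. Then $0\le\varphi\le\bar\lambda K$, and truncating the
key does not change $\varphi$. Since $\lambda(\cdot)$ is
$(2\bar\lambda/K)$-Lipschitz,
\begin{equation}\label{eq:taylor}
\varphi(k')-\varphi(k)\le-\lambda(k)(k'-k)+\bar\lambda(k'-k)^2/K.
\end{equation}
The expected cost of the round is at most $\E[\chi J\mid\F]+\kappa$, and its
length is at least $n\chi$. Using $v\ge0$, \eqref{eq:plan}, \eqref{eq:key} and
\eqref{eq:taylor}, we obtain
\begin{align}
&\E[\text{cost}-v\cdot\text{length}+\varphi(k')-\varphi(k)\mid\F]\notag\\
&\quad\le\E[\chi(J-\lambda(k)G-nv)\mid\F]+\kappa\log n+\kappa n^2/K\notag\\
&\quad\le\kappa\log K.\label{eq:drift}
\end{align}

Let $\theta\le T$ be a stopping time of the record, counted in steps. Consider
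the rounds that start before $\theta$ steps are complete. Whether a round is one
of them is determined by its $\F$. Their total length is at most
$\theta+n+\kappa$, and each has conditional mean length at least $\alpha^2n/2$.
So their expected number is at most $\kappa(T/n+1)$. Costs are nonnegative, and
summing \eqref{eq:drift} over these rounds gives
\begin{align}
&\E[\text{cost of the first $\theta$ steps}]\notag\\
&\qquad\le v\,\E\theta+\kappa T\sqrt{\log K/K}+\kappa K.\label{eq:total}
\end{align}
This holds from any initial states, even if the adversary knows them.

\emph{Conclusion.} Take $\theta=T$. Each agent stores only the key and its
history in the current round, which takes at most $\kappa K$ bits. This proves
(ii). Taking $K=\lceil T^{2/3}(\log T)^{1/3}\rceil$ completes the proof of (i).
Restarting the strategy for horizon $d$ every $d$ periods proves (iii). Bounded
values of $m$, $T$ and $d$ are covered by enlarging $\kappa$.

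For (iv), \eqref{eq:limit} gives
\[
\Big|v-\frac1n\max_{0\le\lambda\le\bar\lambda}V_n(s,\lambda)\Big|
\le\frac\kappa n,
\]
with computable $\kappa$ and $\bar\lambda$. By the proof of
Lemma~\ref{lem:support}, $V_n$ is the minimum, over a finite union of products of
simplices, of a maximum of finitely many explicit functions built from
polynomials and $x\log x$. These have computable moduli of continuity. A grid
search over plans and prices therefore approximates $v$ to any accuracy. \qed

\subsection{Proof of Corollary \ref{cor:gap}}
By the minimax theorem for finite games, $S^l_T$ equals the min-max value when
the agents share an arbitrary finite secret. At $\lambda=0$, the argument in
Appendix~\ref{app:conv} does not use a bound on $H(W)$. It gives
$S^l_T\ge T\bar V(0)-\kappa$. Conversely, such agents can make attempts with
independent secrets until one succeeds, and then play an optimal plan of length
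$T$ at price zero. This costs at most $T\bar V(0)+\kappa$. \qed

\subsection{Proof of Corollary \ref{cor:multi}}
We use three standard facts about a finite Markov decision process
\cite{bk,puterman}. It has a stationary average-optimal policy. Its expected
reward over $T$ periods is at most $Tv+\kappa$ under every policy. The expected
number of uses of pairs outside all end components is at most $\kappa$ under
every policy.

For the lower bound, the adversary follows the stationary policy until it enters
a recurrent class. This happens at a time $\theta$ with $\E\theta\le\kappa$. The
class lies in a maximal end component $\mathcal E$, and $\E v_{\mathcal E}=v$.
At that time, the messages and current local states have entropy at most
$(\theta+1)L$ given the record. As in Lemma~\ref{lem:basic}(c), they serve as the
secret of a plan. The argument in Appendix~\ref{app:conv}, applied within
$\mathcal E$, gives a remaining cost of at least
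$(T-\theta)v_{\mathcal E}-\kappa(\theta+1)$. Taking expectations gives
$Tv-\kappa$.

For the upper bound, the agents run Algorithm~\ref{alg} for the maximal end
component containing the current state, with $K$ as in (i). They restart after
each use of a pair outside all end components, and act arbitrarily in states that
belong to no end component. In the restricted game, regard each excluded action
as a copy of an allowed one. Each sojourn then ends at a stopping time, so
\eqref{eq:total} bounds its expected cost by its expected reward plus
$\kappa T^{2/3}(\log T)^{1/3}$. The expected number of sojourns is at most
$\kappa$, and the expected total reward is at most $Tv+\kappa$. \qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

\emph{The instance.} Let $h_b$ be the binary entropy function, and let $p<1/2$
satisfy $h_b(p)=1/2$. The global states are independent and uniform on
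$\{\text{open},\text{jammed}\}$, with $p_e=0$ and $p_e=1$ respectively. The signal
$Y$ is constant and $\rho=0$. The states $X^1_t$ are independent
Bernoulli$(p)$ variables. Agent~1 has a single control and agent~2 has a single
state. Let $U^2\in\{0,1\}$ and $U^a\in\{-1,1\}$. The cost is $1/3$ in the open
state and
\[
\tfrac13\big[1+\one_{\{U^2\ne X^1\}}+U^a(X^1-p)\big]
\]
in the jammed state. Assumption~\ref{as} holds.

Consider the plan whose secret is a sequence of fair bits. Agent~2 is silent.
When the channel is open, agent~1 sets $M^1=1$. When it is jammed, agent~1 sets
$M^1$ to $X^1$ plus a fresh secret bit modulo two, and agent~2 decodes. By
Lemma~\ref{lem:basic}(b), the mean key gains are $h_b(p)=1/2$ and
$h_b(p)-1=-1/2$. Thus $G=0$, and every step after the first has expected cost
$1/3$. So $\bar V\le1/3$ at all prices. The adversary secures $1/3$ by playing
uniformly. Hence $v=1/3$.

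\emph{A measure of shared secrecy.} Fix a strategy as in the theorem. Let $R_t$,
$P_t$ and $C_t$ be agent~2's register, agent~1's information and the record at
the end of period $t-1$. Let $k_t$ equal $I(P_t;R_t\mid C_t=c)$ on the event
$C_t=c$. Then $k_1=0$ and $0\le k_t\le m$. We use the standard fact that public
discussion cannot increase mutual information \cite{maurer}, in the following
form.

Condition on $C_t$ and $X^0_t$, and drop the time index. Put $X=X^1_t$ and
$P'=(P,X,M^1)$. Then $I(P';R)=k_t$, and $M^2$ is independent of $P'$ given $R$.
Therefore
\begin{align*}
I(P';R\mid M)&\le I(P';R,M^2\mid M^1)\\
&=I(P';R\mid M^1)=k_t-I(M^1;R).
\end{align*}
The message is a function of $(X,M)$. The next register is generated from $R$,
$Z$ and public data. By data processing,
\begin{equation}\label{eq:mono}
\E k_{t+1}\le k_t-I(M^1;R)+H(Z\mid M).
\end{equation}
In the open state this is at most $k_t+1/2$.

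\emph{The jammed state.} Let the adversary choose $U^a$ as the sign of
$\Py(X=1\mid M)-p$, and put
\[
\delta=\Py(U^2\ne X)+\E\,|\Py(X=1\mid M)-p|.
\]
The expected cost is $(1+\delta)/3$. We claim that
\begin{equation}\label{eq:leak}
I(M^1;R)\ge\tfrac12-\kappa\delta.
\end{equation}
Note that $X$ is independent of $R$. Given $R$, the best estimate of $X$
available to agent~2 is a function of $M^1$. This function is either constant,
with error probability at least $p$, or of the form $M^1\oplus j$. Hence there
is a binary function $j(R)$ such that $\tilde M=X\oplus j(R)$ satisfies
\[
\varepsilon:=\Py(M^1\ne\tilde M)\le\delta/p.
\]
By concavity of $h_b$,
\[
H(M^1\mid R)\le\tfrac12+h_b'(p)\,\varepsilon.
\]
Let $\beta=\E[1-2j(R)]$. Then
\[
\E[(2\tilde M-1)(X-p)]=2p(1-p)\beta,
\]
whereas $|\E[(2M^1-1)(X-p)]|\le\delta$. Thus
$2p(1-p)|\beta|\le\delta+2\varepsilon$, and
\[
|\E[2M^1-1]|\le|\beta|+2\varepsilon\le\kappa\delta.
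\]
Since $h_b(x)\ge1-|2x-1|$, we get $H(M^1)\ge1-\kappa\delta$. This proves
\eqref{eq:leak}. As $Z=\phi$ in the jammed state, \eqref{eq:mono} gives
$\E k_{t+1}\le k_t-1/2+\kappa\delta$.

\emph{Conclusion.} Let
\[
\psi(k)=-\frac{\big((m+1-k)^+\big)^2}{2(m+1)}.
\]
This function is concave and nondecreasing, with slope at most $2$ on
$[-1/2,\infty)$. By Jensen's inequality,
\begin{align*}
&\E[\psi(k_{t+1})\mid C_t]\\
&\quad\le\tfrac12\psi(k_t+\tfrac12)
+\tfrac12\psi(k_t-\tfrac12+\kappa\delta_t)\\
&\quad\le\psi(k_t)-\frac1{8(m+1)}+\kappa\delta_t.
\end{align*}
Since $\psi(k_{T+1})\ge\psi(0)=\psi(k_1)$, summing gives
$\sum_t\E\delta_t\ge T/(\kappa(m+1))$. The total expected cost is
$T/3+\frac16\sum_t\E\delta_t$, which proves the bound. Finally, each delivered
message is one bit and the delivery times are public, so the last $m$ messages
fit in $m$ bits. \qed

\section{Proof of Theorem \ref{thm:hidden}}\label{app:hidden}

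The lower bound and computability are proved exactly as in
Appendix~\ref{app:main}. For the upper bound, only stage~5 of
Algorithm~\ref{alg} needs to change, because the agents no longer know $q$. As in
\cite{vg1}, we use hashing. For large $T$, put
\[
n=\lceil T^{1/5}\rceil,\qquad N=n^2,\qquad K=n^4,
\]
so that $K\ge2Nb$. Group the rounds into \emph{epochs} of $N$ rounds and omit
stage~5. The price is fixed throughout an epoch by the key length $k$ at its
start. If $k\ge Nb$, each round withdraws $b$ fresh bits. Otherwise every round
uses $\sigma^0$. Inequality \eqref{eq:plan} still holds.

\emph{Extraction at the end of an epoch.} Suppose that the key is uniform at the
start of the epoch, given the record and the local states at the start of all
rounds so far. Let $\zeta_j$ be the global and local states at the start of round
$j$. Let $R_j$ consist of its withdrawn bits $Q_j$ and its stage~3 messages. Let
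$\Omega_j$ consist of the global states and the observations $O$ in round $j$,
together with $\zeta_{j+1}$. The adversary's actions can be left out, since they
affect only the cost and carry no further information.

Given the past, the law of $(R_j,\Omega_j)$ depends only on $k$ and $\zeta_j$.
So the $R_j$ are independent given $\zeta_1$ and $\Omega=\Omega_{1:N}$, and
\begin{align*}
-\log\Py(R_{1:N}\mid\zeta_1,\Omega)&=\textstyle\sum_j\iota_j,\\
\text{where}\quad\iota_j&=-\log\Py(R_j\mid\zeta_j,\Omega_j).
\end{align*}
Put $e_j=\E[\iota_j\mid\zeta_j]$. Both agents know $e_j$ after the announcement
in round $j$. The derivation of \eqref{eq:entropy} gives
\begin{equation}\label{eq:ej}
e_j\ge|Q_j|+\E[\chi_jG_j\mid\zeta_j]-2L.
\end{equation}

Since $R_j$ takes at most $2^{\kappa n}$ values,
$\E[\iota_j^2\mid\zeta_j]\le\kappa n^2$. Using $\iota_j\ge0$ and
$e^{-x}\le1-x+x^2/2$ for $x\ge0$, we get, for $u\ge0$,
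\[
\E\big[e^{-u(\iota_j-e_j)}\mid\text{past}\big]\le e^{\kappa u^2n^2}.
\]
By Chernoff's bound, for a suitable $\Lambda=\kappa n\sqrt{N\log T}$,
\begin{equation}\label{eq:chernoff}
\Py\Big(\sum_j\iota_j<\sum_je_j-\Lambda\Big)\le T^{-2}.
\end{equation}

Let $\ell=\max\{0,\lfloor\sum_je_j-\Lambda-4\log T\rfloor\}$. It is known to the
agents and is determined by $(\zeta_1,\Omega)$. For each $\ell$, draw a uniformly
random map from the values of $R_{1:N}$ to $\{0,1\}^\ell$. Fix $\Omega$ with
$\ell>0$, and call a value of $R_{1:N}$ light if its conditional probability is
at most $2^{-\ell}T^{-4}$. The light mass sent to any one string has variance at
most $2^{-2\ell}T^{-4}$. So the image of the light mass is at expected $L^1$
distance at most $T^{-2}$ from a uniform measure of the same total mass. By
\eqref{eq:chernoff}, the other values have total probability at most $T^{-2}$.

Hence, for each $(k,\zeta_1)$, the maps can be fixed in advance so that the pair
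consisting of $\Omega$ and the output is within total variation $2T^{-2}$ of a
pair whose output is uniform given $\Omega$. The agents append the output to the
key and keep at most $K$ bits.

Later play depends on the past only through the key, the current states and the
adversary's record. There are at most $T$ epochs. Replacing each output by an
exactly uniform string, one epoch at a time, therefore changes the expected
$T$-period cost by at most $2$. It suffices to bound the cost of this modified
process, in which the key is uniform at the start of every epoch.

\emph{Drift.} Over an epoch, $|k'-k|\le\kappa nN$. By \eqref{eq:plan},
\eqref{eq:taylor} and \eqref{eq:ej}, the left side of \eqref{eq:drift}, taken
over an epoch, is at most
\[
\kappa\big(N+\Lambda+\log T+(nN)^2/K\big)\le\kappa n^2\sqrt{\log T}.
\]
An epoch has length at most $\kappa n^3$ and mean length at least
$\alpha^2n^3/2$. Summing as in \eqref{eq:total} bounds the total cost by
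\[
Tv+\kappa K+\kappa\big(T/n^3+1\big)n^2\sqrt{\log T},
\]
which is at most $Tv+\kappa T^{4/5}\sqrt{\log T}$. \qed

\end{document}
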